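# Adversarial training is non-computable on typical data — Why no algorithm finds the most stable neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastounis, Hansen and Vlačić showed that a stable neural network may need dimensions that vary with the data, and asked whether robust optimisation over such networks is computable. We prove that computability can fail on independent samples from ordinary distributions. We treat classifiers built from ReLU residual blocks with nonexpansive branches, or from leaky ReLU layers, on $\mathbb R^d$ with $d\ge4$. We also treat ReLU autoencoders of arbitrary depth and width with a code of dimension $5\le k<d$. Take $r$ samples and perturbations on the scale of the distance between neighbouring samples. With probability tending to one, every network of computably bounded size is unstable at $r/\omega(r)$ more points than an optimal network, for any computable $\omega$ increasing to infinity. The optimal proportion of unstable points converges almost surely, and its limit is Turing equivalent to the halting problem. For two Gaussian classes, the limit is computable in dimensions two and three and non-computable in every higher dimension. Finally, if the input dimension may grow, the optimal adversarial error of an autoencoder cannot be approximated in the worst case even to within a fixed constant.

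## 1. Introduction

Trained neural networks (NNs) can be made to fail by very small changes of their input [34]. Bastounis, Hansen and Vlačić [1] gave a mathematical account of this phenomenon. They constructed classification problems on which every accurate ReLU network of a prescribed architecture is unstable, although stable networks exist once the dimensions may depend on the data. They also constructed training sets on which algorithms fail to find an approximate minimiser of the training loss. In [1, §4(v)] they asked whether stable networks of variable dimensions can be obtained from robust optimisation problems, and whether those problems are computable.

Impossibility results of this kind face the objection that they concern exceptional inputs. The training sets behind [1, Theorem 3.5] form a null set. For a fixed ReLU architecture and a semialgebraic loss this is unavoidable, because quantifier elimination computes the optimum outside a null set. Classical undecidable problems, too, are often easy on random instances [21]. Instability, however, is observed on ordinary data. We therefore ask:

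> *Can adversarial training be non-computable on data that are simply drawn at random?*

We show that it can, even when the data are Gaussian.

### 1.1. Main theorems — Non-computability as the typical case

**(I) Theorem 2.2.** On a random sample, the minimisers of the adversarial training error are, with overwhelming probability, larger than any prescribed computable function of the sample size. Every algorithm misses the minimum by an almost linear number of points, and this bound is sharp.

**(II) Theorem 3.1.** The optimal adversarial training error obeys a law of large numbers. Its limit is a non-computable real number whose digits decide the halting problem.

**(III) Theorem 3.3.** In high dimension there are training sets with a perfectly stable autoencoder on which every autoencoder of computably bounded size is unstable at a fixed proportion of the points.

### 1.2. Phase transitions and the mechanism behind them

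For classification there is a phase transition between dimensions three and four. Below it, both the limit and the minimisers can be computed. Above it, neither can.

The reason is topological. A stable network must handle the union of small cubes around the training points, and this union can encode an undecidable question. Any given finite encoding occurs with positive density in a large sample. We show that each occurrence can be repaired without harming the rest of the sample, but only by a sufficiently large network. The optimal error thus receives a contribution from every halting Turing machine.

## 2. Main Results I — On random data, no algorithm reaches the most stable NNs

We write $\|\cdot\|$ for the $\ell^\infty$ norm, $|\cdot|$ for the Euclidean norm, and $\mathcal B_\epsilon(S)$ for the closed $\ell^\infty$ neighbourhood of $S$ of radius $\epsilon$. A *ReLU network* is a map $W^L\rho W^{L-1}\cdots\rho W^1$, where $L\ge2$, the $W^l$ are affine, and $\rho(t)=\max\{t,0\}$ acts coordinatewise. The *size* of a network is its total number of hidden neurons. We consider two settings, each with a class $\mathcal N$ of networks of unbounded size.

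**(C) Classification.** The data are pairs $(x,y)\in\mathbb R^d\times\{0,1\}$, with $d\ge2$. The class $\mathcal N$ is either of the following.

- The residual networks $W'\circ(\mathrm{id}+g_L)\circ\dots\circ(\mathrm{id}+g_1)\circ W$, as in [4]. Here $W:\mathbb R^d\to\mathbb R^d$ and $W':\mathbb R^d\to\mathbb R$ are affine, and each $g_l$ is a ReLU network of any depth and width with Euclidean Lipschitz constant at most $1$.
- The feed-forward networks of any depth with at most $d$ neurons per layer and activation $\max\{t,\alpha t\}$, for a fixed rational $\alpha\in(0,1)$.

A network $\phi$ is *stable* at $(x,y)$ if $(2y-1)(\phi(x+z)-\frac12)>0$ whenever $\|z\|\le\epsilon$.

**(A) Autoencoding.** The data are points $x\in\mathbb R^d$. Fix a code dimension $k$ and a rational $\kappa>1$. The class $\mathcal N$ consists of all $\phi=D\circ E$, where $E:\mathbb R^d\to\mathbb R^k$ and $D:\mathbb R^k\to\mathbb R^d$ are ReLU networks of any depth and width. A network is *stable* at $x$ if $\|\phi(x+z)-x\|<\kappa\epsilon$ whenever $\|z\|\le\epsilon$.

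Let $\mathcal R(\phi)$ be the number of training points at which $\phi$ is not stable. Adversarial training [25] with the zero-one loss is the problem of finding a network that attains
$$\operatorname{Opt}=\min_{\phi\in\mathcal N}\mathcal R(\phi).$$
A minimiser always exists, since $\mathcal R$ takes values in the nonnegative integers.

The training set consists of $r$ independent samples from a density $p$. In setting (C) we write $p=(p_0,p_1)$, with $\int(p_0+p_1)=1$. We take
$$\epsilon=\lambda r^{-1/d},\qquad \lambda>0\text{ a fixed rational},$$
which is the scale of the distance between neighbouring samples.

**Assumption 2.1.**

- In setting (A), we have $5\le k<d$ and $\kappa>\sqrt d$, and $p$ lies between two positive constants on some cube $Q$.
- In setting (C), we have $d\ge4$, and $p_0+p_1\le c_0(4\lambda)^{-d}$ on some half-space $\{x_1>a\}$. This half-space contains a cube $Q$ on which $p_0$ and $p_1$ are bounded away from zero. The absolute constant $c_0>0$ is fixed in §5.4.

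In (A), every continuous density qualifies, for every $\lambda$. In (C), two nondegenerate Gaussian classes qualify for every $\lambda$. So does any bounded density with both classes bounded away from zero on a cube, once $\lambda$ is small.

We call $p$ *computable* if rational step functions approximating it in $L^1$ to any given accuracy can be computed. A *training algorithm* is a Turing machine that is given $r$, may read the labels and any binary digits of the sample, and may toss coins. It must halt with probability one and output a network in $\mathcal N$.

**Theorem 2.2 (Adversarial training fails on typical data).** *Suppose that Assumption 2.1 holds. Let $B,\omega:\mathbb N\to\mathbb N$ be computable, with $\omega$ positive, nondecreasing and unbounded.*

*(i) (Networks of computable size are far from optimal). For all sufficiently large $r$, with probability at least $1-\exp(-r^{1/3}/2)$, every $\phi\in\mathcal N$ of size at most $B(r)$ satisfies*
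$$\mathcal R(\phi)\ \ge\ \operatorname{Opt}+\frac r{\omega(r)}.\tag{2.1}$$

*(ii) (Every algorithm fails). If $p$ is computable, then the output of any training algorithm satisfies (2.1) with probability tending to $1$.*

*(iii) (The bound is sharp). There is a training algorithm whose output satisfies $\mathcal R(\phi)=\operatorname{Opt}+o(r)$ almost surely.*

### 2.1. Interpreting Theorem 2.2

**(I) One distribution defeats all algorithms.** The data are not chosen in response to the algorithm. The failure probability tends to $1$, whereas [1, Theorem 3.5] gives $1/2$ on specially chosen inputs.

**(II) Precision and optimisation are not the issue.** Part (i) concerns what networks of a given size can do. Part (ii) therefore remains true if the algorithm only chooses the dimensions and an oracle supplies the best real weights.

**(III) Accuracy alone is cheap.** A generic linear functional separates the sample points, and $O(r)$ ReLU neurons interpolate any values along it. This construction fits into one residual block or one decoder. The entire cost in (i) comes from stability.

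**(IV) Convergence has no computable rate.** By (ii) and (iii), the optimal proportion of errors can be approached, but only more slowly than every computable rate.

**(V) Scope.** The theorem is asymptotic and concerns the training error. The one fixed dimension in each class matters. An autoencoder with $k\ge d$ can represent the identity. For classifiers of unrestricted width, $\operatorname{Opt}$ is given by a bipartite matching problem [5]. We do not settle the case of plain ReLU classifiers of width $d$, for which our gluing argument is unavailable.

## 3. Main Results II — The optimal error exists, but cannot be computed

A real number is *computable* if an algorithm approximates it to any requested accuracy. Limits of random geometric optimisation problems rarely have closed forms, but they can normally be approximated by solving large instances. Here that is impossible.

**Theorem 3.1 (A law of large numbers with a non-computable limit).**

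*(i) In both settings, and for every density $p$, the ratio $\operatorname{Opt}/r$ converges almost surely to a constant $R_\infty$.*

*(ii) If $p$ is computable and Assumption 2.1 holds, then $R_\infty$ is Turing equivalent to the halting problem. In particular, it is not computable.*

*(iii) In setting (C) with $d\in\{2,3\}$ and $p$ computable, $R_\infty$ is computable. Moreover, some training algorithm returns an exact minimiser almost surely.*

**Example 3.2.** Take two equally likely classes with laws $N(\pm e_1,I_d)$, and let $\epsilon=r^{-1/d}$. Then $R_\infty$ is computable for $d=2,3$ and non-computable, hence transcendental, for every $d\ge4$. If ZFC proves only true arithmetic statements, then for each $d\ge4$ there is an accuracy beyond which ZFC cannot locate $R_\infty$. Otherwise a search through proofs would compute it.

### 3.1. A constant approximation threshold in high dimension

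Theorem 2.2(iii) uses the fact that $d$ is fixed. If $d$ may grow, the worst-case gap is linear in $r$. This is a generalised hardness of approximation statement in the sense of [1, §1.2], and it holds for exact rational input.

**Theorem 3.3 (A fixed proportion of unstable points).** *Consider setting (A) with $k=3$ and a rational $\kappa>3$. There are rationals $\epsilon,\delta>0$, depending only on $\kappa$, such that the following hold for multisets of $r$ rational points in $[-1,1]^d$ with $d\le r+4$.*

*(i) No algorithm distinguishes $\operatorname{Opt}=0$ from $\operatorname{Opt}\ge\delta r$. This includes randomised algorithms with success probability greater than $1/2$.*

*(ii) For every computable $B$ there is a training set with $\operatorname{Opt}=0$ on which every network of size at most $B(r)$ is unstable at $\delta r$ or more points.*

## 4. Connection to previous work

**(i) *Non-computability in deep learning.*** The barriers in [1, 6, 12] are worst-case statements about real input known to finite precision. Boche, Fojtik, Fono and Kutyniok [6] show that their barriers disappear under quantisation. Liu and Hansen [24] prove that stable classifiers exist and leave their computability open. Complexity-theoretic barriers to robust learning appear in [8, 26]. We know of no earlier non-computability theorem for training that holds with high probability under a standard distribution.

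**(ii) *Topological obstructions.*** Ren and Lim [31] show that linking numbers obstruct classification by narrow networks with monotone activations. Yang, Zhou and Zhou [35] separate sets lying in disjoint balls by relocating them with diffeomorphisms. Approximation of flows and diffeomorphisms by leaky ReLU networks is due to [14, 20]. Lemmas 5.1 and 5.2 are versions of these ideas. Topological limits of autoencoders are studied in [23].

**(iii) *Undecidability in topology.*** Our finite patterns adapt the word problem and S. P. Novikov's unrecognisable spheres [11]. Nabutovsky [29] realised the latter as algebraic hypersurfaces, and Matoušek, Tancer and Wagner [27] applied them to embeddability. Theorem 3.3 starts from the extension problem of [9], which rests on Hilbert's tenth problem. The idea of transferring that problem to maps into Euclidean space is from [18]. It requires a linking number equal to $\pm1$, a difficulty pointed out in [33]. In our setting the decoder forces this value.

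**(iv) *Proof techniques.*** The existence of $R_\infty$ follows the subadditive method of Beardwood, Halton and Hammersley [3]. Using the value of a limit to decide when a search may stop is the argument behind Chaitin's number [10]. Nabutovsky and Ben-Av [30] used a related argument for counts of triangulations. The amplification in Theorem 3.3 uses sparse hypergraphs of the kind introduced by Erdős and Hajnal [16].

## 5. Proofs of the main results

### 5.1. Conventions and basic lemmas

Both settings are invariant under $x\mapsto tx+b$ with $t>0$, provided $\epsilon$ is multiplied by $t$. Sizes do not change. Until §5.7 we multiply the sample by $r^{1/d}$, so that the radius is $\lambda$.

A *configuration* $\Xi$ is a finite set of points, labelled in setting (C). We write $\operatorname{Opt}(\Xi)$ for its optimum, and $\operatorname{Opt}_s(\Xi)$ for the optimum over networks of size at most $s$, where $s\ge2$. We call $\Xi$ *feasible* if $\operatorname{Opt}(\Xi)=0$. Two facts are used throughout.

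**(P1)** Adding a point raises $\operatorname{Opt}$ and $\operatorname{Opt}_s$ by $0$ or $1$. Both are superadditive over disjoint configurations, and $\operatorname{Opt}_s\downarrow\operatorname{Opt}$ as $s\to\infty$.

**(P2)** There are finitely many architectures of size at most $s$. For each of them, membership of $\mathcal N$ and stability are first-order statements over the reals. By Tarski's quantifier elimination [2], $\operatorname{Opt}_s$ is a semialgebraic function of any given number of points with given labels, and a description of it can be computed.

Call a pair of compact sets $A_0,A_1\subset\mathbb R^d$ *split* if some diffeomorphism $\Phi$ of $\mathbb R^d$ has first coordinate negative on $A_0$ and positive on $A_1$.

**Lemma 5.1.** *In setting (A), $\Xi$ is feasible if and only if there are continuous maps $E$ and $D$ such that $D\circ E$ is stable on $\Xi$. In setting (C), $\Xi$ is feasible if and only if the $\lambda$-neighbourhoods $A_0,A_1$ of its two classes are split. In both settings, a feasible configuration has a stable network with rational weights.*

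*Proof.* Stability is a strict inequality on a compact set, so it survives small uniform perturbations. Setting (A) therefore follows from the universal approximation theorem.

In setting (C) we may assume that both classes are nonempty. After padding with zero weights, a network is an affine functional composed with self-maps of $\mathbb R^d$. These are affine maps, coordinatewise activations and blocks $\mathrm{id}+g$. Each is a locally uniform limit of diffeomorphisms. For a block, mollify $g$ and multiply it by a factor slightly below $1$. A stable network thus yields a diffeomorphism after which $A_0$ and $A_1$ are strictly separated by a hyperplane. Hence the pair is split.

Conversely, let $\Phi$ split the pair. After reflecting its second coordinate if necessary, $\Phi$ preserves orientation and is therefore smoothly isotopic to the identity. Cut off the velocity field of the isotopy outside a neighbourhood of the trace of $A_0\cup A_1$. We may then assume that
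$$\Phi\text{ is the time-one map of a smooth, compactly supported, time-dependent vector field.}\tag{5.1}$$
Approximate the field by one that is piecewise constant in time and has the form $\sum_j\rho(h_j(z))v_j$, with $h_j$ affine. Euler splitting converges uniformly on compact sets. So $\Phi$ is approximated on $A_0\cup A_1$ by compositions of maps
$$z\mapsto z+\rho(h(z))v$$
with $|\nabla h||v|<1$. These are admissible residual blocks.

For the leaky ReLU class, perturb $v$ so that $\nabla h\cdot v\ne0$. In suitable affine coordinates, the map then applies an increasing piecewise affine function to one coordinate and fixes the others. On a compact interval, that function is a uniform limit of increasing piecewise affine functions whose slopes are integer powers of $\alpha$. These are compositions of leaky ReLUs and affine maps, as one sees by removing one breakpoint at a time. The other coordinates pass through the activations unchanged after a shift to the positive half-line.

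In all these constructions the weights can be perturbed to rational values. ∎

**Lemma 5.2 (Gluing).** *Let $\Xi$ and $\Xi'$ be feasible. In setting (A), their union is feasible if $\mathcal B_\lambda(\Xi)$ and $\mathcal B_\lambda(\Xi')$ are disjoint. In setting (C), it is feasible in each of the following cases.*

*(a) A hyperplane strictly separates $\mathcal B_\lambda(\Xi)$ from $\mathcal B_\lambda(\Xi')$.*

*(b) $\mathcal B_\lambda(\Xi')$ lies in an open cube contained in the unbounded component of $\mathbb R^d\setminus\mathcal B_\lambda(\Xi)$.*

*Proof.* In (A), translate one code so that the two compact sets of codes are disjoint. Combine the encoders, and then the decoders, by Tietze's extension theorem.

In case (a), choose affine coordinates in which the hyperplane is $\{x_2=0\}$. By (5.1), each of the two pairs is split by a compactly supported diffeomorphism. Conjugate it by a diffeomorphism from the relevant open half-space onto $\mathbb R^d$ that changes only $x_2$ and fixes the pair. The result is compactly supported in that half-space and still splits the pair. The composition of the two resulting maps splits the union.

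In case (b), shrink $\mathcal B_\lambda(\Xi')$ into a tiny ball inside the cube, and slide this ball far away along a path avoiding $\mathcal B_\lambda(\Xi)$. This is achieved by a diffeomorphism fixing $\mathcal B_\lambda(\Xi)$. The argument for (a) now applies. ∎

### 5.2. A degree lemma

The next lemma says that an encoder with an approximate inverse covers a region of code space with degree $\pm1$. Homology has integer coefficients.

**Lemma 5.3.** *Let $N$ and $M$ be compact, connected, oriented $k$-manifolds, where $M$ is closed, and let $\Delta\subset M$ be a smooth closed $k$-disc. Let $e:N\to\mathbb R^k$ and $g:V\to M$ be continuous, where $V\supset e(N)$ is open. Suppose that:*

1. *$g\circ e$ is a map $(N,\partial N)\to(M,\operatorname{int}\Delta)$ of degree $\pm1$;*
2. *the set $\{x: g(e(x))\notin\operatorname{int}\Delta\}$ lies in a connected set $N'\subset N$ with $e(N')\cap e(\partial N)=\emptyset$.*

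*Let $\Omega$ be the component of $\mathbb R^k\setminus e(\partial N)$ containing $e(N')$. Then $e$ has degree $\pm1$ over $\Omega$. In particular, $\overline\Omega\subset e(N)$.*

*Proof.* The set $F=g^{-1}(M\setminus\operatorname{int}\Delta)$ is closed in $V$. By [7, Theorem VI.7.8], taking local degrees identifies $H_k(V,V\setminus F)$ with the group of locally constant, compactly supported functions $F\to\mathbb Z$.

Let $j$ be the degree of $e$ over $\Omega$. The function representing $e_*[N]$ vanishes outside $e(N)$. It equals $j$ on $F\cap e(N)$, because this set lies in $\Omega$ by condition 2. Hence $e_*[N]$ is $j$ times a homology class. Its image under $g_*$ generates $H_k(M,\operatorname{int}\Delta)\cong\mathbb Z$, so $j=\pm1$. ∎

### 5.3. Patterns that encode the halting problem

An *$\eta$-copy* of a configuration is obtained by moving each point by at most $\eta$ in $\|\cdot\|$ and keeping its label.

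**Proposition 5.4.** *Let the parameters be as in Assumption 2.1. From the index $i$ of a Turing machine one can compute a rational $\eta_i>0$ and a configuration $T_i\subset3\eta_i\mathbb Z^d$ with the following property. If machine $i$ halts, every $\eta_i$-copy of $T_i$ is feasible. If it does not halt, no $\eta_i$-copy is feasible.*

In both settings we discretise a compact semialgebraic set $S$ by taking the points of $3\eta\mathbb Z^d$ within $\ell^\infty$ distance $3\eta$ of $S$, where $\eta\le\lambda/4$. Every $\eta$-copy $T'$ of this set satisfies
$$T'\subset\mathcal B_{4\eta}(S),\qquad S\subset\mathcal B_\lambda(T')\subset\mathcal B_{2\lambda}(S).\tag{5.2}$$
The *reach* of a compact submanifold is the supremum of the distances within which nearest points on it are unique. For a smooth semialgebraic submanifold, a positive lower bound on the reach can be computed by quantifier elimination.

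*Proof in setting (C).* By the Novikov–Boone theorem [32, Chapter 12], there are a finitely presented group $G$ and computable words $u_i$ such that $u_i=1$ in $G$ exactly when machine $i$ halts. Every finite $2$-complex is homotopy equivalent to a compact polyhedron in $\mathbb R^4$ [13]. So we may fix a connected rational polyhedron $P\subset\mathbb R^d$ with $\pi_1(P)=G$.

Take an open cube $O\supset P$. Let $P^+$ be the union of $P$, the set $\mathbb R^d\setminus O$, and the ray in direction $e_1$ from a vertex of $P$ with largest first coordinate. Sending the last two pieces to that vertex retracts $P^+$ onto $P$. Compact polyhedra are absolute neighbourhood retracts, so this map extends to an open set $O'\supset P^+$.

Cover the compact set $\mathbb R^d\setminus O'$ by a finite union $A$ of closed rational cubes disjoint from $P^+$. Then $\mathbb R^d\setminus A$ retracts onto $P$. Fix a rational $\sigma>0$ below half the Euclidean distance from $A$ to $P^+$, and let $U$ be the open Euclidean $\sigma$-neighbourhood of $P^+$. None of these choices depends on $i$.

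Given $i$, search for a smoothly embedded loop $\Gamma$, given by trigonometric polynomials with rational coefficients, at uniform distance less than $\sigma$ from a polygonal loop in $P$ spelling $u_i$. The search ends because such embeddings are dense. The two loops are homotopic in $U$.

Compute a rational $\varrho\in(0,\sigma)$ below the reach of $\Gamma$ such that the $\varrho$-tube about $\Gamma$ lies in $U$. Enlarge the whole picture until $2\sqrt d\lambda<\varrho$. Let $T_i$ be the discretisation of $A$, with label $0$, together with that of $\Gamma$, with label $1$.

Suppose that some copy is feasible. By (5.2) and Lemma 5.1, the pair $(A,\Gamma)$ is split. So $\Gamma$ lies in a set homeomorphic to an open half-space and disjoint from $A$, and it contracts in $\mathbb R^d\setminus A$. Retracting onto $P$ gives $u_i=1$.

Suppose conversely that $u_i=1$. Then $\Gamma$ is homotopic in $U$ to a small circle far outside $O$. Homotopic embeddings of a circle in a manifold of dimension at least four are related by a compactly supported ambient isotopy [19, Chapter 8]. First compress $\mathcal B_{2\lambda}(\Gamma)$ sufficiently close to $\Gamma$ within its tube, and then apply this isotopy of $U$. Both steps fix $\mathcal B_{2\lambda}(A)$, which misses $U$. Afterwards a hyperplane separates the two neighbourhoods. By (5.2), every copy is feasible. ∎

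*Proof in setting (A).* Since $k\ge5$, Novikov's construction [11, 29] computes from $i$ a triangulation of a smooth homology $k$-sphere $M_i$ that is simply connected exactly when machine $i$ halts.

We first place such a manifold in $\mathbb R^{k+1}$. By [22, Theorem 3], the connected sum of $M_i$ with a suitable homotopy sphere bounds a compact contractible smooth manifold $Z$. The manifold $Z\times[0,1]$ is contractible, has simply connected boundary, and has dimension at least seven. It is therefore a smooth ball [28, §9]. Hence $\partial Z$ embeds smoothly in $\mathbb R^{k+1}$. After approximating a defining function, we may take it to be the nonsingular zero set of a rational polynomial inside a ball.

Now enumerate and triangulate all closed hypersurfaces of this form. Search in parallel for one that is a homology sphere with fundamental group isomorphic to $\pi_1(M_i)$. Homology is computable, and isomorphisms of finitely presented groups can be enumerated. So the search ends, with a manifold $M\subset\mathbb R^{k+1}\subset\mathbb R^d$.

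Compute a rational $\varrho>0$ below the reach of $M$. Since $\kappa>\sqrt d$, we can enlarge $M$ and $\varrho$, and choose $\eta\le\lambda/4$, so that
$$\sqrt d(\kappa+1)\lambda\le\frac\varrho{100},\qquad \frac{\varrho}{\varrho-2\sqrt d\lambda}\sqrt d\lambda+4\sqrt d\,\eta<\kappa\lambda.\tag{5.3}$$
Let $\operatorname{pr}$ be the nearest-point projection onto $M$. On the points within distance $t<\varrho$ of $M$, its Lipschitz constant is at most $\varrho/(\varrho-t)$ [17, Theorem 4.8].

Fix an algebraic point $o\in M$, and put $\Delta_j=\{x\in M:|x-o|\le j\varrho/10\}$ for $j=1,2,3$. These sets are smooth discs, because the only critical point of $|x-o|^2$ on them is the nondegenerate minimum $o$. Let $N=M\setminus\operatorname{int}\Delta_1$, and let $T_i$ be the discretisation of $N$.

If machine $i$ halts, then $M$ is a homotopy sphere and so is homeomorphic to $S^k$ [28, §9]. Choose a homeomorphism $\Theta:M\setminus\{o\}\to\mathbb R^k$. Put $D=\Theta^{-1}$, and let $E$ be a continuous extension of $\Theta\circ\operatorname{pr}$ from $\mathcal B_{2\lambda}(N)$. For a point $x$ of any copy and $\|z\|\le\lambda$, (5.2) and (5.3) give
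$$|\operatorname{pr}(x+z)-x|\le|\operatorname{pr}(x+z)-\operatorname{pr}(x)|+|\operatorname{pr}(x)-x|<\kappa\lambda.$$
So every copy is feasible.

Conversely, suppose that $D\circ E$ is stable on some copy. By (5.2) and (5.3), we have $|D(E(x))-x|\le\varrho/100$ on $N$. Define $g=\operatorname{pr}\circ D$ on the open set where $D$ is at distance less than $\varrho$ from $M$. Projecting the straight-line homotopy shows that $g\circ E|_N$ is homotopic to the inclusion through maps that move points by at most $\varrho/50$.

Lemma 5.3 therefore applies with $e=E|_N$, $\Delta=\Delta_3$ and $N'=M\setminus\operatorname{int}\Delta_2$. Indeed, $N'$ and $\partial N$ are at least $\varrho/10$ apart, so their codes are disjoint. We obtain an open set $\Omega\supset E(N')$ with $\overline\Omega\subset E(N)$. Since $\partial\Omega\subset E(\partial N)$, we have $g(\partial\Omega)\subset\Delta$.

Let $\chi:M\to M/\Delta$ be the quotient map. The map equal to $\chi\circ g$ on $\overline\Omega$, and to the collapsed point elsewhere, is continuous on all of $\mathbb R^k$. Its composition with $E|_N$ equals $\chi\circ g\circ E|_N$, because $g\circ E$ maps $N\setminus N'$ into $\Delta$. Thus $\chi|_N$ factors up to homotopy through $\mathbb R^k$. But $\chi|_N$ induces an isomorphism of fundamental groups, and both groups are isomorphic to $\pi_1(M)$. Hence $\pi_1(M)$ is trivial, and machine $i$ halts. ∎

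Let $s(i)$ be the least size of a network that is stable on some $\eta_i$-copy of $T_i$, with $s(i)=\infty$ if there is none. Proposition 5.4 and quantifier elimination give
$$s(i)<\infty\iff\text{machine }i\text{ halts},\qquad\text{and the relation }s(i)\le s\text{ is decidable.}\tag{5.4}$$

### 5.4. Patterns in a random sample

Compute a rational $\ell_i\ge4\lambda$ such that $\mathcal B_{\lambda+\eta_i}(T_i)$ lies in the open cube of side $\ell_i-2\lambda$ centred at the origin. A *cell* is a closed cube of side $\ell_i$. Its *core* is the concentric open cube of side $\ell_i-2\lambda$. The core misses the $\lambda$-neighbourhood of every point outside the cell.

A cell with centre $v$ is *good* for $\Xi$ if the points of $\Xi$ in it form an $\eta_i$-copy of $T_i+v$. In setting (C) we also require a path from the core to infinity that avoids the $\lambda$-neighbourhood of the points of $\Xi$ outside the cell.

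**Lemma 5.5 (Exchange).** *Suppose that $s<s(i)<\infty$ and that $\Xi$ has $m$ good cells with disjoint interiors. Then $\operatorname{Opt}_s(\Xi)-\operatorname{Opt}(\Xi)\ge m$.*

*Proof.* Let $S\subset\Xi$ be the set of stable points of a network attaining $\operatorname{Opt}_s(\Xi)$. This set is feasible. Since $s<s(i)$, it omits a point of every good cell.

Treat the good cells one at a time. The part of $S$ outside the cell is feasible, and so is the whole of $\Xi$ inside it. By Lemma 5.2 their union is feasible, and we replace $S$ by this union. Each step gains at least one point. ∎

We use the following fact about oriented percolation [15, §10]. There is a rational $c_0>0$ such that, if the sites of a quadrant of $\mathbb Z^2$ are open independently with probabilities at least $e^{-c_0}$, then with probability at least $1/2$ an infinite oriented path of open sites starts at the corner. This defines the constant in Assumption 2.1.

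**Lemma 5.6.** *Let $\Xi$ be a Poisson process of finite total mass. Suppose that on a given cell its intensity is at least $c_1$ for each label and at most $c_2$ in total. In setting (C), suppose also that its total intensity is at most $c_0(4\lambda)^{-d}$ on a half-space $\{x_1>a\}$ containing the cell. Then the cell is good with probability at least*
$$q_i=\tfrac12\big(c_1(2\eta_i)^d\big)^{|T_i|}\exp(-c_2\ell_i^d).$$

*Proof.* The $\eta_i$-cubes about the points of $T_i+v$ are disjoint. With probability at least $2q_i$, each contains exactly one point, carrying the correct label, and the rest of the cell is empty. This settles setting (A).

In setting (C), attach a cube of side $4\lambda$ to the centre of the face of the cell on which $x_1$ is largest. Its translates by nonnegative integer combinations of $4\lambda e_1$ and $4\lambda e_2$ form a quadrant of sites in the half-space. Each site is empty with probability at least $e^{-c_0}$, independently of the other sites and of the cell.

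So, with probability at least $1/2$, an infinite oriented path of empty sites starts at the first one. The polygonal path from $v$ through their centres stays at distance greater than $\lambda$ from every point of $\Xi$ outside the cell. ∎

From now on, let $c_1,c_2>0$ be rational bounds for $p$ on $Q$, and let $Q$ have rational side $b$. From $i$ we can compute a rational $\gamma_i$ with
$$0<\gamma_i\le q_i\,\big(b/(2\ell_i)\big)^d.$$

### 5.5. Proof of Theorem 2.2(i) and (ii)

We may assume $B\ge2$. Suppose that $s<s(i)<\infty$, and write $J=\operatorname{Opt}_s-\operatorname{Opt}$.

First draw a Poisson number of samples with mean $r$. After rescaling, they form a Poisson process with intensity $p(r^{-1/d}x)$. If $br^{1/d}\ge\ell_i$, the rescaled cube $Q$ contains at least $(b/(2\ell_i))^dr$ cells with disjoint interiors. Lemmas 5.5 and 5.6 give $\mathbb EJ\ge\gamma_ir$.

By (P1), adding a point changes $J$ by at most $1$. For a sample of exactly $r$ points we therefore have $\mathbb EJ\ge\gamma_ir-\sqrt r$. Replacing a point changes $J$ by at most $2$, so McDiarmid's inequality gives
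$$\mathbb P\big(J<\gamma_ir-2r^{2/3}\big)\le\exp(-r^{1/3}/2).$$

Let $r_0(i)$ be the least $r$ satisfying $br^{1/d}\ge\ell_i$, $\gamma_i\ge4r^{-1/3}$ and $\gamma_i\ge2/\omega(r)$. This function is computable for all $i$, whether or not machine $i$ halts. We have shown that
$$s<s(i)<\infty\ \text{ and }\ r\ge r_0(i)\quad\Longrightarrow\quad\mathbb P\big(J\ge r/\omega(r)\big)\ge1-\exp(-r^{1/3}/2).\tag{5.5}$$

It remains to find, for every large $r$, an index $i$ with $r\ge r_0(i)$ and $B(r)<s(i)<\infty$. Let $\langle j,m\rangle$ be an index of the machine that runs machine $j$ on input $m$. Define the total computable functions
$$\bar r(j,m)=m+\max_{l\le m}r_0(\langle j,l\rangle),\qquad \beta(j,m)=\max_{r\le\bar r(j,m+1)}B(r).$$
By (5.4) and Kleene's recursion theorem, there is a machine $j$ that halts on input $m$ exactly when
$$s(\langle j,m\rangle)>\beta(j,m).$$
If it failed to halt on some $m$, the left side would be infinite, and so it would halt. Hence $\beta(j,m)<s(\langle j,m\rangle)<\infty$ for every $m$.

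Every large $r$ lies between $\bar r(j,m)$ and $\bar r(j,m+1)$ for some $m$. Applying (5.5) with $i=\langle j,m\rangle$ and $s=B(r)$ proves (i).

For (ii), the event that the algorithm halts within $t$ steps depends on finitely many digits, labels and coin tosses. Its probability is computable, because $p$ is. So we can compute $t(r)$ for which this probability exceeds $1-1/r$. Let $B(r)$ be the largest size output by any run of at most $t(r)$ steps, and apply (i). ∎

### 5.6. Proof of Theorem 3.1 and of Theorem 2.2(iii)

*Proof of Theorem 3.1(i).* Let $\Xi^{a,n}$ be a Poisson process on $[0,n]^d$ with constant intensity $a$. In setting (C), $a$ is a pair of intensities. Put
$$\mu_n(a)=n^{-d}\,\mathbb E\operatorname{Opt}(\Xi^{a,n}),\qquad I_n=\int\mu_n(p(x))\,dx.$$
Define $\mu_{n,s}$ and $I_{n,s}$ in the same way from $\operatorname{Opt}_s$. By (P1) and coupling, $\mu_n$ and $\mu_{n,s}$ vanish at $0$ and are $1$-Lipschitz for the $\ell^1$ norm on intensities. By dominated convergence, $I_{n,s}\downarrow I_n$.

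Fix $n$, and let $\bar p_r$ be obtained by averaging $p$ over the grid cubes of side $nr^{-1/d}$. Then $\bar p_r\to p$ in $L^1$. Hence the rescaled sample can be coupled with a Poisson process of intensity $\bar p_r(r^{-1/d}x)$ so that they differ in $o(r)$ points in expectation.

Let $\Xi_\nu$ be the parts of the rescaled sample in the grid cubes of side $n$. Let $b_n$ be the number of sample points within $\lambda$ of a grid hyperplane. The coupling gives
$$\frac1r\mathbb E\sum_\nu\operatorname{Opt}(\Xi_\nu)\to I_n,\qquad\frac1r\mathbb E\sum_\nu\operatorname{Opt}_s(\Xi_\nu)\to I_{n,s},\qquad\limsup_{r\to\infty}\frac{\mathbb Eb_n}r\le\frac{2d\lambda}n.\tag{5.6}$$

Choose a largest feasible subset in each cube, and discard the points counted by $b_n$. Repeated use of Lemma 5.2 along grid hyperplanes shows that the remaining points are feasible together. With superadditivity, this yields
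$$\sum_\nu\operatorname{Opt}(\Xi_\nu)\le\operatorname{Opt}\le\sum_\nu\operatorname{Opt}(\Xi_\nu)+b_n.$$
So all limit points of $\mathbb E\operatorname{Opt}/r$ lie in an interval of length $2d\lambda/n$. Since $n$ is arbitrary, the limit $R_\infty$ exists, and
$$I_n\le R_\infty\le I_n+2d\lambda/n.\tag{5.7}$$
McDiarmid's inequality and the Borel–Cantelli lemma give almost sure convergence. ∎

*Proof of Theorem 3.1(ii).* Volumes of bounded semialgebraic sets defined over $\mathbb Q$ are computable, since their boundaries are null and inclusions of rational cubes are decidable. By (P2), and by truncating the Poisson series, $\mu_{n,s}(a)$ is computable from $n$, $s$ and a rational $a$. The Lipschitz bound then shows that $I_{n,s}$ is computable from $n$ and $s$. By (5.7),
$$R_\infty=\inf_{n,s}\big(I_{n,s}+2d\lambda/n\big).\tag{5.8}$$
Thus $R_\infty$ can be computed with an oracle for the halting problem.

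Conversely, suppose that we have approximations of $R_\infty$ to any accuracy, and let $i$ be given. Choose an integer $n\ge\ell_i$ with $2d\lambda/n<\gamma_i/2$. Search for an $s$ such that
$$I_{n,s}<R_\infty+\gamma_i/2.$$
One exists because $I_{n,s}\downarrow I_n\le R_\infty$. By (5.7), it satisfies $I_{n,s}-I_n<\gamma_i$.

We claim that $s<s(i)<\infty$ is impossible. The cube $[0,n]^d$ contains at least $(n/(2\ell_i))^d$ cells with disjoint interiors. If $s<s(i)<\infty$, Lemmas 5.5 and 5.6 would give
$$\mu_{n,s}(p(x))-\mu_n(p(x))\ge q_i(2\ell_i)^{-d}\qquad\text{for }x\in Q.$$
The difference is nonnegative elsewhere, so integration would give $I_{n,s}-I_n\ge\gamma_i$. This proves the claim.

Machine $i$ therefore halts exactly when $s(i)\le s$, which is decidable by (5.4). ∎

*Proof of Theorem 2.2(iii).* For each $n\le r$, the algorithm finds in every grid cube of side $n$ a largest subset on which a network of size at most $r$ is stable. By quantifier elimination, this requires the signs of finitely many nonzero polynomials in the data. Almost surely, finitely many digits determine these signs.

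After the points near grid hyperplanes are discarded, the union of the subsets is feasible. The algorithm keeps the largest of these unions over $n\le r$. It then searches through the rational networks until it certifies one as stable on that set. The search ends by Lemma 5.1.

For fixed $n$ and $s$ and all large $r$, the output satisfies
$$\mathcal R(\phi)\le\sum_\nu\operatorname{Opt}_s(\Xi_\nu)+b_n.$$
The right side has bounded differences. By (5.6), McDiarmid's inequality and (5.8), we obtain $\limsup\mathcal R(\phi)/r\le R_\infty$ almost surely. ∎

*Proof of Theorem 3.1(iii).* We first decide whether two disjoint rational polyhedra $A_0,A_1\subset\mathbb R^d$ are split, for $d\in\{2,3\}$. Replace them by disjoint regular neighbourhoods. In these dimensions, homeomorphisms can be approximated by diffeomorphisms. By the Schoenflies theorem, the pair is therefore split exactly when a piecewise linear $(d-1)$-sphere through $\infty$ separates $A_0$ from $A_1$ in $S^d$.

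Such a sphere lies in the component $U$ of $S^d\setminus(A_0\cup A_1)$ containing $\infty$. Conversely, any sphere in $U$ can be moved within $U$ to pass through $\infty$. Call the components of $S^d\setminus U$ *islands*. If an island meets both classes, the pair is not split. Otherwise, replace each class by the union of its islands.

For $d=2$ the islands are discs, so the pair is split. For $d=3$, Haken's normal surface algorithm decides whether some sphere in $U$ has islands on both sides, and finds one if so [36, §4.1]. If there is none, the pair is split exactly when at most one class occurs. If there is one, it divides the islands into two smaller families. By the proof of Lemma 5.2(a), the pair is split exactly when both families are, and we recurse.

For a generic configuration, feasibility depends only on the labels and on the order of the numbers $x_l\pm\lambda$ in each coordinate $l$. Indeed, a coordinatewise diffeomorphism matches any two arrangements of cubes with the same orders. So $\operatorname{Opt}$ is constant on the chambers of a rational hyperplane arrangement, and we can compute its value on each chamber.

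It follows that $I_n$ is computable from $n$, and (5.7) computes $R_\infty$. We can also find a largest feasible subset of the sample almost surely, and then search for a rational network that is stable on it. ∎

### 5.7. Proof of Theorem 3.3

We use [9, Theorem 1.1(a)]: given a finite simplicial complex and a simplicial map from a subcomplex to $S^2$, it is undecidable whether the map extends continuously to the whole complex.

**Step 1: A retraction problem.** Put $\epsilon=1/(20(\kappa+1))$. Let $K\subset\mathbb R^3$ be a cube. Let $\chi:K\to S^3\subset\mathbb R^4$ send $\partial K$ to the north pole and the interior homeomorphically onto the rest of the sphere. Fix a triangulation of $K$ in which every simplex has an image of $\ell^\infty$ diameter less than $\epsilon$. After a small change of $\chi$, we may assume that it takes rational values at all barycentres.

Given an instance of the extension problem, use simplicial approximation to replace its target by $\partial K$, and attach the mapping cylinder to the given complex. This produces a finite complex $Y$, with $Y\cap K=\partial K$, that retracts onto $\partial K$ exactly when the extension exists. After subdividing relative to $\partial K$, every simplex of $Y$ meets $\partial K$ in a single face, possibly empty.

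Let $X$ be the barycentric subdivision of $K\cup Y$. It is a *flag* complex, meaning that pairwise adjacent vertices span a simplex. Call its vertices in $K$ *fixed* and the others *free*. A free vertex is the barycentre of a simplex $\sigma$, and we call $\sigma\cap\partial K$ its *type*. Its fixed neighbours are exactly the barycentres of the faces of its type.

The number $n_0$ of fixed vertices and the number $t$ of possible types depend only on $\kappa$. Let $n$ be the number of free vertices, and put
$$\delta=\frac1{2(n_0+t)}.$$

**Step 2: Amplification.** Take a pool of $m$ new vertices for each type. A *placement* is an injective, type-preserving map from the free vertices into the pools. For large $m$ there is a family of placements with the following properties.

(a) Two images share at most one vertex, and no three images meet pairwise in three distinct vertices.

(b) Every set containing at least half of each pool contains the image of a placement.

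To see this, choose $2^{n+3}tm$ type-preserving maps independently and uniformly. A given set as in (b) contains at least $8tm$ of their images in expectation. By Chernoff's bound, it contains at least $4tm$, except with probability at most $e^{-tm}$. There are at most $2^{tm}$ such sets. The expected number of non-injective maps, and of pairs or triples violating (a), stays bounded as $m\to\infty$. Deleting the maps involved leaves the required family. Such a family can therefore be found by search.

Form a complex $X'$ as follows. Start with the subdivided $K$, cone each pool vertex to its subdivided type, and add a copy of $X$ along each placement. All copies share $K$.

The complex $X'$ is flag. By (a), two or more pairwise adjacent pool vertices form a clique in a single copy. Moreover, adjacency to fixed vertices depends only on the type. Extend $\chi$ to $X'$ by sending everything outside $K$ to the north pole.

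**Step 3: The training set.** For each vertex $v$ of $X'$, put $x_v=(\chi(v),\xi_v)$. Here $\xi_v$ has one coordinate for every vertex $u$, given by
$$\xi_v(u)=\begin{cases}0&\text{if }u=v,\\ 3\epsilon/2&\text{if }u\text{ is adjacent to }v,\\ 3\epsilon&\text{otherwise.}\end{cases}$$
For distinct vertices, $\|x_u-x_v\|$ equals $3\epsilon/2$ if they are adjacent and $3\epsilon$ otherwise. Include $x_v$ once for each pool vertex and $m$ times for each fixed vertex. Then $r=(n_0+t)m$ and $d\le r+4$.

**Step 4: If $Y$ retracts onto $\partial K$, then $\operatorname{Opt}=0$.** For each nonempty type, fix a retraction of its cone onto its base. For the empty type, fix a point of $\partial K$ as the image of the apex.

Each cone with nonempty base deformation retracts onto that base, and $\partial K$ is connected. By homotopy extension, the retraction of $Y$ may therefore be chosen to agree with these prescribed maps on the cones of all free vertices. Two copies of $X$ overlap only in $K$ and at most one cone. So the maps combine into a retraction $\Psi:X'\to K$ with $\chi\circ\Psi=\chi$.

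Take a partition of unity $(\psi_v)$ on the union of the open cubes of radius $5\epsilon/4$ about the $x_v$, with $\psi_v>0$ exactly on the cube about $x_v$. Only cubes of adjacent vertices meet. As $X'$ is flag, $\nu(z)=\sum_v\psi_v(z)v$ defines a map into $X'$.

Put $E=\Psi\circ\nu$ on the closed $\epsilon$-cubes and $D=(\chi,0)$ on $K$, and extend both continuously. If $\|z-x_v\|\le\epsilon$, then $\nu(z)$ lies in a simplex containing $v$. Therefore
$$\|D(E(z))-x_v\|\le3\epsilon<\kappa\epsilon.$$
Lemma 5.1 gives $\operatorname{Opt}=0$.

**Step 5: If some network has $\mathcal R<\delta r$, then $Y$ retracts onto $\partial K$.** We have $\delta r=m/2$. So the network $D\circ E$ is stable at all fixed vertices and at half or more of each pool. By (b), it is stable at every vertex of some copy of $X$.

Pairwise intersecting axis-parallel cubes have a common point. Send the barycentre of each simplex of this copy to a common point of the $\epsilon$-cubes of its vertices, and extend linearly over the barycentric subdivision. Call the resulting map $\iota$. By convexity, $\iota(w)$ lies in the $\epsilon$-cube of a vertex of a simplex containing $w$.

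Let $e=E\circ\iota$, and let $D_1$ consist of the first four coordinates of $D$. Stability gives
$$|D_1(e(w))-\chi(w)|\le2(\kappa+1)\epsilon=\tfrac1{10}\qquad\text{for all }w\in X.$$
Put $g=D_1/|D_1|$ wherever $D_1\neq0$. Then $|g\circ e-\chi|\le1/5$.

Let $\Delta$ be the northern hemisphere, and let $N'=\{w\in K:\chi_4(w)\le1/5\}$. As a map $(K,\partial K)\to(S^3,\operatorname{int}\Delta)$, $g\circ e$ is homotopic to $\chi$, so it has degree $\pm1$. The set $N'$ is connected and contains every point of $K$ that $g\circ e$ sends outside $\operatorname{int}\Delta$. Finally, $e(N')$ is disjoint from $e(Y)$, because $\chi_4=1$ on $Y$.

Fix $w_0\in N'$. By Lemma 5.3, the map
$$Y\to S^2,\qquad w\mapsto\frac{e(w)-e(w_0)}{|e(w)-e(w_0)|},$$
has degree $\pm1$ on $\partial K$. Compose it with a homotopy inverse of its restriction to $\partial K$. Homotopy extension then gives a retraction $Y\to\partial K$.

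**Step 6: Conclusion.** The training set is computable from the instance. It has $\operatorname{Opt}=0$ if the extension exists, and $\operatorname{Opt}\ge\delta r$ otherwise. This proves (i) for deterministic algorithms. A randomised algorithm that succeeds with probability greater than $1/2$ can be simulated until one answer has accumulated probability greater than $1/2$, so it is excluded too.

Suppose that (ii) fails for some computable $B$. Then the extension exists exactly when some network of size at most $B(r)$ has $\mathcal R<\delta r$. This is decidable by (P2), which contradicts [9]. ∎
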